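\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{How Many Geometric Graphs Can $k$-WL Generate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A geometric graph is a finite set of labeled nodes in $\R^d$, with every pair of nodes marked by its distance. The 3-WL test distinguishes all such graphs in three dimensions, but no fixed $k$-WL does so in every dimension. This paper measures the failure by counting the non-isomorphic graphs in $\R^d$ that share the same stable labels. For every $k\ge3$, we prove that at most $C(d)\,n^{10d^3 2^{d/(k-2)}}$ graphs with $n$ nodes do so. In any fixed dimension, 3-WL therefore loses only $O(\log n)$ bits. We also construct graphs showing that the best exponent of $n$ is $2^{\Theta(d/k+\log d)}$ whenever $3\le k\le c_0d$, where $c_0>0$ is an absolute constant. Finally, the number of graphs with the same 3-WL labels is bounded by an absolute constant for $d\le5$, and is unbounded for $d\ge12$.
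\end{abstract}

\section{WL labels and the graphs they generate}

Xu [1] proposed to study a WL test through its inverse, the graph generation function $GG$, which returns all graphs with given labels. The test is complete when $GG$ always has a single output. When it has several, Xu suggested their number as a measure of how much spatial information the labels retain. We determine how fast this number can grow with the size of the graph.

\subsection{Counting the outputs}

A \emph{graph in $\R^d$} is a finite nonempty set $X\subset\R^d$ whose nodes may carry labels. An isomorphism is a label-preserving isometry, with reflections allowed. The initial color $c^0_v$ of $v\in X^k$ consists of its ordered distance matrix and its node labels. Writing $\Phi_i(v,x)$ for $v$ with its $i$-th entry replaced by $x$, the update function of $k$-WL is
\begin{equation}
c^{h+1}_v=\mathrm{HASH}\Big(c^h_v,\ \ms{c^h_{\Phi_1(v,x)}\mid x\in X},\ \dots,\ \ms{c^h_{\Phi_k(v,x)}\mid x\in X}\Big),
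\label{eq:wl}
\end{equation}
where $\mathrm{HASH}$ is injective. As in [1], this is the non-folklore test, so $k$-WL has the power of $(k-1)$-FWL.

Write $X\sim_kY$ if the multisets of colors of $X$ and $Y$ agree in every round. Let $GG_k(X)$ be the set of isomorphism classes of graphs $Y$ in $\R^d$ with $Y\sim_kX$. Define
\[
g(k,d,n)=\max_{X\subset\R^d,\ |X|\le n}|GG_k(X)|,
\qquad
\gamma(k,d)=\limsup_{n\to\infty}\frac{\log g(k,d,n)}{\log n}.
\]

Guessing the distances from every node to an affine basis gives only $g\le n^{O(dn)}$. If the dimension may grow with $n$, then 3-WL can indeed have $n^{\Omega(n)}$ outputs. Latin squares give that many strongly regular graphs with equal parameters, and all of them can be drawn in $\R^n$ with the same two distances. In a fixed dimension the number is polynomial.

\begin{theorem}\label{thm:upper}
For every $d\ge1$ there is a constant $C(d)$ such that, for all $k\ge3$ and all $n$,
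\[
g(k,d,n)\le C(d)\,n^{10d^3\,2^{d/(k-2)}}.
\]
\end{theorem}

The exponential dependence of the exponent on $d/k$ is necessary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that $\gamma(k,d)\ge d\,2^{c_0d/k}$ whenever $2\le k\le c_0d$, even for graphs without node labels. Consequently, uniformly for $3\le k\le c_0d$,
\[
\gamma(k,d)=2^{\Theta(d/k+\log d)}.
\]
\end{theorem}

\begin{theorem}\label{thm:small}
\textup{(a)} For $d\le5$, the number $g(3,d,n)$ is bounded by an absolute constant.

\textup{(b)} For $k\ge2$ and $d\ge k(k+1)$, we have $\gamma(k,d)\ge1/(k-1)$. In particular, $g(3,d,n)$ is unbounded in $n$ for $d\ge12$.
\end{theorem}

Thus, for fixed $d$, a graph is determined by its 3-WL labels and $O(\log n)$ more bits. Passing to $k$-WL does not reduce this order as long as $d\ge k(k+1)$.

The upper bound rests on a structural fact. Every graph in $\R^d$ is covered by at most $2^d$ pieces, and the 3-WL color of one node in each piece determines that piece up to a number of choices depending only on $d$. It then remains to position these few pieces.

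\subsection{What was known}

Earlier work asks whether $g=1$. Pozdnyakov and Ceriotti [2] and Li et al.\ [3] gave counterexamples to 2-WL in $\R^3$. Completeness of 3-FWL in $\R^3$ is treated in [1, 3, 4]. Delle Rose et al.\ [5] proved that $d$-WL is complete in $\R^d$ for $d\ge2$. With the initialization above, this answers the question about 3-WL in [1]. They also showed that 3-WL fails in $\R^6$, and left dimensions four and five open. The analogous counting problem for the plain multiset of distances was studied by Lemke, Skiena and Smith [6]. We know of no earlier subexponential bound on $g(k,d,n)$ that holds for one fixed $k$ in every fixed dimension.

Several of our tools have earlier sources. Evdokimov and Ponomarenko [7] applied the algebra of stable pair colors to congruence testing. Packing bounds for closest pairs are standard in that subject [8]. Our use of exterior products follows Lov\'asz [9]. The lower bounds are geometric versions of the construction of Cai, F\"urer and Immerman [10], in its form over finite abelian groups [11]. Deriving local consistency from expansion is a standard method of proof complexity [12].

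\section{Cells in graph generation}\label{sec:cells}

In Sections \ref{sec:cells} and \ref{sec:upper} we assume $k\ge3$, and all graphs under discussion are $\sim_k$-equivalent.

\subsection{Colors and inner products}

The \emph{color} of a $k$-tuple is the sequence of its colors over all rounds. A shorter tuple is colored by repeating its last entry. We write $\chi(v)$ for the color of $v$. Two tuples have the same color exactly when they satisfy the same formulas of $k$-variable counting logic, with a predicate for each distance and each node label [10, 13]. We use two standard consequences, which also hold when the tuples being compared lie in different graphs.

\begin{itemize}
\item[(W1)] The color of a tuple determines the color of each tuple of length at most $k$ obtained by permuting, deleting or repeating entries.
\item[(W2)] If $v$ has length less than $k$, then $\chi(v)$ determines $\ms{\chi(v,x)\mid x\in X}$.
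\end{itemize}

We place the center of gravity of every graph at the origin. For $n=|X|$,
\[
|x|^2=\frac1n\sum_{y\in X}|x-y|^2-\frac1{2n^2}\sum_{y,y'\in X}|y-y'|^2 .
\]
Hence $\chi(x)$ determines $|x|$, and $\chi(x,y)$ determines $\ip xy$.

\subsection{Candidate positions in a cell}

A \emph{root} is a tuple $z$ of length between $1$ and $k-2$. For 3-WL, a root is a single node. The \emph{cell} of a node $x$ over $z$ and the \emph{degree} of $x$ over $z$ are
\[
[x/z]=\{x'\in X\mid \chi(z,x')=\chi(z,x)\},\qquad \deg(x/z)=\big|[x/z]\big|.
\]
By (W1) and (W2), the degree depends only on $\chi(z,x)$. Also, $\deg(x/z)\le\deg(x/a)$ for every entry $a$ of $z$.

\begin{lemma}\label{lem:degree}
Let $z$ be a root.
\begin{itemize}
\item[\textup{(a)}] For all nodes $x,y$, we have $\deg(x/z)\le\deg(y/z)\deg(x/y)$.
\item[\textup{(b)}] Suppose that a linear subspace $V$ is spanned by nodes of degree at most $s$ over $z$, where $s\ge1$. Then the orthogonal projection onto $V$ takes at most $s^d$ values on each cell over $z$.
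\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $x'\in[x/z]$. By (W2), there is $y'$ with $\chi(z,x',y')=\chi(z,x,y)$. Then $y'\in[y/z]$ and $\chi(y',x')=\chi(y,x)$. Each such $y'$ allows $\deg(x/y)$ choices of $x'$.

(b) Choose a basis $y_1,\dots,y_r$ of $V$ among the given nodes. By (W2), the multiset $\ms{\ip{x'}{y}\mid y\in[y_i/z]}$ is the same for all $x'$ in one cell. So $\ip{x'}{y_i}$ takes at most $s$ values on that cell. These $r\le d$ inner products determine the projection of $x'$.
\end{proof}

\subsection{Small cells have few arrangements}

The labels give the multiset of inner products between two cells, but not the pair of nodes to which each product belongs. This is the kind of uncertainty called an exchange trick in [1]. The next lemma shows that, for cells of bounded size, it does not accumulate as the number of cells grows.

\begin{lemma}\label{lem:gram}
For all $s,d$ there is a number $K(s,d)$ with the following property. Let multisets $D_{ij}$, $1\le i,j\le M$, be given, with $M$ arbitrary. Up to a common orthogonal map, there are at most $K(s,d)$ sequences $(C_1,\dots,C_M)$ of subsets of $\R^d$ such that $1\le|C_i|\le s$ and
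\[
\ms{\ip xy\mid x\in C_i,\ y\in C_j}=D_{ij}\qquad\text{for all }i,j .
\]
The sets $C_i$ are allowed to overlap.
\end{lemma}

\begin{proof}
Put $\varphi(C)=\sum_{x\in C}(1,x)^{\otimes 2s}$. These symmetric tensors lie in a space of dimension $b=\binom{2s+d}{d}$. The tensor $\varphi(C)$ determines the sum over $C$ of every polynomial of degree at most $2s$. It follows that $\varphi$ is injective on sets of size at most $s$. Indeed, if $C\not\subset C'$, then the polynomial $\prod_{y\in C'}|x-y|^2$ has sum zero over $C'$ and positive sum over $C$.

The Gram matrix of the tensors $\varphi(C_i)$ is prescribed, since
\[
\ip{\varphi(C_i)}{\varphi(C_j)}=\sum_{\xi\in D_{ij}}(1+\xi)^{2s}.
\]
A Gram matrix determines all linear relations among its vectors. Hence there are an index set $I$ with $|I|\le b$ and coefficients $\lambda_{ji}$, depending only on the given multisets, such that
\begin{equation}
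\varphi(C_j)=\sum_{i\in I}\lambda_{ji}\,\varphi(C_i)\qquad\text{for all }j.
\label{eq:moments}
\end{equation}
So the sets $C_i$ with $i\in I$ determine the whole sequence.

List the points of these sets, one set after another. The sizes $|C_i|=|D_{ii}|^{1/2}$ are known, and the list has at most $sb$ entries. Its Gram matrix is an arrangement of a known multiset of at most $(sb)^2$ numbers, and it determines the list up to an orthogonal map. We may take $K(s,d)=((sb)^2)!$.
\end{proof}

\section{$k$-WL doesn't generate many graphs}\label{sec:upper}

To apply Lemma \ref{lem:gram}, we need a few roots such that every node has bounded degree over one of them. One root is not always enough. For two large regular polygons in orthogonal planes of $\R^4$, each polygon is a single cell over any node of the other.

We use the following constants, which depend only on $d$:
\[
\beta=(3d)^{d^2},\qquad s_0=1,\qquad s_{i+1}=\beta s_i^{2d},\qquad t=s_d^{\,d}.
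\]

\subsection{A color class doesn't have many blocks}

\begin{lemma}\label{lem:blocks}
Every class $A$ of equally colored nodes has a partition into at most $\beta$ sets, called \emph{blocks}, such that:
\begin{itemize}
\item[\textup{(a)}] whether $a,x\in A$ lie in the same block depends only on $\chi(a,x)$;
\item[\textup{(b)}] $\deg(x/a)\le t$ whenever $a$ and $x$ lie in the same block.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a gap in the degrees.} Fix $a_0\in A$. Let $V(s)$ be the span of the nodes $x\in A$ with $\deg(x/a_0)\le s$. The chain $V(s_0)\subset\dots\subset V(s_{d+1})$ lies in $\R^d$, so $V(s_i)=V(s_{i+1})$ for some $i\le d$. Put $u=s_i^d\le t$, so that $s_{i+1}=\beta u^2$.

A cell over $a_0$ that lies in $A$ and has at most $\beta u^2$ nodes is contained in $V(s_i)$. By Lemma \ref{lem:degree}(b), it has at most $u$ nodes. Every color of a pair in $A\times A$ occurs with first entry $a_0$, by (W2). Therefore
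\begin{equation}
\deg(x/a)\le\beta u^2\ \Longrightarrow\ \deg(x/a)\le u\qquad(a,x\in A).
\label{eq:gap}
\end{equation}

Write $a\approx x$ if $\deg(x/a)\le u$. This relation is reflexive. Counting the pairs of color $\chi(a,x)$ in two ways gives $|A|\deg(x/a)=|A|\deg(a/x)$, so it is symmetric. It is transitive by Lemma \ref{lem:degree}(a) and \eqref{eq:gap}. Its classes are the blocks, and they satisfy (a) and (b). It remains to count them.

\emph{Step 2: colors determine the distances between the spans of blocks.} For a block $F$, let $V_F$ be its linear span and $P_F$ the orthogonal projection onto $V_F$. We claim that, for $a\in F$ and $x\in F'$, the Frobenius norm $\|P_F-P_{F'}\|$ depends only on $\chi(a,x)$.

Let $\mathcal A$ be the space of real $A\times A$ matrices whose entries depend only on the pair color. It contains the identity and is closed under the entrywise product $\circ$. By (W2), it is closed under the matrix product. It contains the Gram matrix $G$ of $A$ and the $0$--$1$ matrix $E$ of the relation $\approx$. The Moore--Penrose inverse $H$ of the symmetric matrix $G\circ E$ is a polynomial in that matrix, so $H\in\mathcal A$.

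The matrix $H$ is block diagonal. If $B_F$ has the nodes of $F$ as columns, then $H_{FF}$ is the Moore--Penrose inverse of $B_F^{\top}B_F$, and $P_F=B_FH_{FF}B_F^{\top}$. Hence
\[
\tr(P_FP_{F'})=\sum_{y\in F,\ y'\in F'}(HGH)_{yy'}\,G_{yy'}=\Big(E\big((HGH)\circ G\big)E\Big)_{ax}.
\]
The matrix on the right belongs to $\mathcal A$. In particular its diagonal, which gives $\tr(P_F^2)$, is constant. The claim follows.

\emph{Step 3: the spans are far apart.} Assume there are at least two blocks, and let $\delta$ be the minimum of $\|P_F-P_{F'}\|$ over distinct blocks. Suppose $\delta<1$. By Step 2, the minimum is attained with $F$ the block of $a_0$ and $F'$ the block of some $x\not\approx a_0$. Since $s_i\le u\le s_{i+1}$, we have $V_F=V(s_i)$.

By Step 2 again, each node of $[x/a_0]$ lies in a subspace $V_{F''}$ with $\|P_F-P_{F''}\|=\delta$. If $\delta=0$, there is only one such subspace. If $\delta>0$, their projections are $\delta$-separated points in a ball of radius $\delta$ in $\R^{d\times d}$. Comparing volumes shows that there are at most $3^{d^2}\le\beta$ of them.

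The map $P_F$ is injective on each of these subspaces. Indeed, if $v\in V_{F''}$ and $P_Fv=0$, then $|v|=|(P_{F''}-P_F)v|\le\delta|v|$, so $v=0$. By Lemma \ref{lem:degree}(b), $P_F$ takes at most $s_i^d=u$ values on $[x/a_0]$. Thus $\deg(x/a_0)\le\beta u$. Now \eqref{eq:gap} gives $x\approx a_0$, a contradiction.

So the matrices $P_F$ are $1$-separated. They lie in a ball of radius $\sqrt d$, and there are at most $(1+2\sqrt d)^{d^2}\le\beta$ of them.
\end{proof}

Fix such a partition of every color class, and keep the notation $V_F$ for the span of a block.

\begin{lemma}\label{lem:transfer}
Let $z$ be a root, and let $V$ be spanned by nodes of degree at most $t$ over $z$. If the projection onto $V$ is at most $M$-to-one on a block $F$, then $\deg(x/z)\le\beta Mt^d$ for all $x\in F$. In particular, $\deg(x/z)\le\beta t^d$ if $V_F\cap V^\perp=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:degree}(b), the cell $[x/z]$ has at most $Mt^d$ nodes in $F$. For $x'\in[x/z]$, the number of nodes of this cell in the block of $x'$ is determined by $\chi(z,x')$, by (W2) and Lemma \ref{lem:blocks}(a). So the cell has equally many nodes in each block that it meets. It lies in one color class, so it meets at most $\beta$ blocks.
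\end{proof}

\subsection{Identify anchors}

The number of color classes is unbounded, and so is the total number of blocks. We now select at most $2^d$ blocks that control all the others.

For a subspace $V\subset\R^d$, let $w(V)$ be the exterior product of an orthonormal basis of $V$, with $w(0)=1$. This is a unit vector, defined up to sign, in the $2^d$-dimensional Euclidean space $\bigwedge\R^d$. If $V$ and $V'$ have different dimensions, then $w(V)\perp w(V')$. Otherwise, $\ip{w(V)}{w(V')}$ is the determinant of the projection $V'\to V$ in the chosen bases. Hence
\begin{equation}
\ip{w(V)}{w(V')}\ne0\ \Longrightarrow\ V'\cap V^\perp=0 .
\label{eq:wedge}
\end{equation}

\begin{lemma}\label{lem:anchors}
There are at most $2^d$ nodes $a_i$, called \emph{anchors}, such that every node has degree at most $\beta t^d$ over some anchor.
\end{lemma}

\begin{proof}
Choose blocks $F_1,F_2,\dots$ for as long as possible, subject to $V_{F_j}\cap V_{F_i}^\perp\ne0$ for all $i<j$. By \eqref{eq:wedge}, the vectors $w(V_{F_i})$ are pairwise orthogonal. So at most $2^d$ blocks are chosen. Pick $a_i\in F_i$.

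When the process stops, every block $F$ satisfies $V_F\cap V_{F_i}^\perp=0$ for some $i$. The nodes of $F_i$ have degree at most $t$ over $a_i$. Lemma \ref{lem:transfer} now applies with $z=a_i$ and $V=V_{F_i}$.
\end{proof}

\subsection{Group anchors into root tuples}

For larger $k$, a root can hold several anchors. A well-chosen root also controls many anchors that it does not contain.

\begin{lemma}\label{lem:roots}
Put $T=(\beta t^d)^2$ and $p=\lceil d\,2^{d/(k-2)}\rceil$. There are $p$ roots, each of length $\min(d,k-2)$, such that every node has degree at most $T$ over one of them.
\end{lemma}

\begin{proof}
Put $j=k-2$, and let $I$ be a nonempty set of indices of anchors. For $\tau\in I^j$, put
\[
W_\tau=V_{F_{\tau_1}}+\dots+V_{F_{\tau_j}},\qquad w_\tau=w(W_\tau).
\]
The average $Q$ of the matrices $w_\tau w_\tau^{\top}$ is symmetric, has order $2^d$ and has trace $1$. By the Cauchy--Schwarz inequality for its eigenvalues,
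\[
\frac1{|I|^{2j}}\sum_{\tau,\sigma\in I^j}\ip{w_\tau}{w_\sigma}^2=\tr(Q^2)\ge2^{-d}.
\]
Each summand is at most $1$. So for some $\tau$, at least $2^{-d}|I|^j$ tuples $\sigma$ satisfy $\ip{w_\tau}{w_\sigma}\ne0$. By \eqref{eq:wedge}, all entries of every such $\sigma$ belong to
\[
I'=\{i\in I\mid V_{F_i}\cap W_\tau^\perp=0\}.
\]
It follows that $|I'|\ge2^{-d/j}|I|$.

At most $\min(d,j)$ of the summands of $W_\tau$ suffice to span it. Form a root $z$ of that length from their anchors, with repetitions if necessary. Then $W_\tau$ is spanned by nodes of degree at most $t$ over $z$. Lemma \ref{lem:transfer} gives $\deg(a_i/z)\le\beta t^d$ for all $i\in I'$.

Start with all anchors, delete $I'$, and repeat. After $p$ steps at most $2^d\exp(-p2^{-d/j})<1$ anchors remain. If none remain earlier, repeat a root. Thus each anchor has degree at most $\beta t^d$ over one of the $p$ roots. Lemmas \ref{lem:anchors} and \ref{lem:degree}(a) complete the proof.
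\end{proof}

\subsection{$k$-WL generates polynomially many graphs}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $X$ with at most $n$ nodes. For a root $z$ of a graph $Y\sim_kX$, call
\[
N(z)=\{y\in Y\mid\deg(y/z)\le T\}
\]
the \emph{piece} of $z$. Since $z$ has length at most $k-2$, two applications of (W2) show that $\chi(z)$ determines $\ms{\chi(z,y,y')\mid y,y'\in Y}$. So it determines the colors of the cells in $N(z)$, their node labels, and the multisets of inner products between them.

By Lemma \ref{lem:gram}, for each root color there is a list of at most $K=K(T,d)$ labeled sets, called \emph{models}, such that every piece with this root color is an orthogonal image of a model. The same list serves all $Y\sim_kX$. In each model, fix a basis of its span consisting of its nodes.

Given $Y\sim_kX$, take roots $z_1,\dots,z_p$ from Lemma \ref{lem:roots}. Also take nodes $b_1,\dots,b_d$ with the same span as $Y$, allowing repetitions. All inner products of nodes lie in a set of at most $n^2$ numbers determined by $X$. Record the following data:
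\begin{itemize}
\item[1)] the colors of the roots, with at most $n^{dp}$ possibilities;
\item[2)] a model for each piece $N(z_i)$, with at most $K^p$ possibilities;
\item[3)] the Gram matrix of $b_1,\dots,b_d$, with at most $n^{2d^2}$ possibilities;
\item[4)] for each $i$, the inner products of $b_1,\dots,b_d$ with the image of the model's basis under one orthogonal map onto $N(z_i)$, with at most $n^{2d^2p}$ possibilities in total.
\end{itemize}
Item 3 places $b_1,\dots,b_d$ up to an orthogonal map. Item 4 then places the basis of each model, and linearity places the whole piece. The pieces cover $Y$, so the record determines $Y$ up to isomorphism. Hence
\[
|GG_k(X)|\le K^p\,n^{dp+2d^2(p+1)}\le K^p\,n^{5d^2p}.
\]
Finally, $p\le2d\,2^{d/(k-2)}$ and $p\le d2^d$. The theorem holds with $C(d)=K^{d2^d}$.
\end{proof}

\begin{remark}
For fixed $k\ge3$ and $d$, this also computes $GG_k$ with polynomially many arithmetic operations and comparisons, given the stable colors and the data in (W1) and (W2) as a table. Guess item 3, and work in coordinates with respect to a basis among the $b_i$. Every node is then one of at most $n^{2d}$ candidate points. Guess the root colors and, for each root, the boundedly many cells on the right of \eqref{eq:moments}. Find each remaining cell of the piece by testing all sets of at most $T$ candidates against \eqref{eq:moments}. Keep the union if $k$-WL gives it the required labels.
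\end{remark}

\subsection{3-WL generates boundedly many graphs up to dimension five}

\begin{proof}[Proof of Theorem \ref{thm:small}\textup{(a)}]
It suffices to take $d=5$. Put $K_0=K(t,5)$ and $T_0=120K_0\beta t^5$. We first find nodes $a,b\in X$ such that every node has degree at most $T_0$ over $a$ or over $b$.

Suppose some block $F$ has $\dim V_F\ge4$. Every block lies on a sphere, and the projection onto $V_F$ is at most two-to-one on a sphere. By Lemma \ref{lem:transfer}, any $a=b\in F$ will do.

Now suppose that all blocks span at most three dimensions. A block $F$ is a union of cells of size at most $t$ over any $x\in F$, and one of these cells is $\{x\}$. Index the cells by their colors. By Lemma \ref{lem:gram}, the sequences obtained for the various $x\in F$ fall into at most $K_0$ orthogonal classes. Thus the finite group of orthogonal maps of $V_F$ that preserve $F$ has at most $K_0$ orbits on $F$.

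Call $F$ \emph{large} if $|F|>120K_0$. Its group then has order greater than $120$. By the classification of the finite subgroups of $O(3)$, it has a cyclic subgroup of index at most four that rotates a plane $\Pi_F\subset V_F$ and fixes the orthogonal complement. So $F$ lies on at most $4K_0$ circles parallel to $\Pi_F$, where radius zero is allowed. If $\Pi_F$ is not orthogonal to a subspace $V$, the projection onto $V$ is at most two-to-one on each circle. It is then at most $8K_0$-to-one on $F$.

If there is a large block $F_1$, choose $a\in F_1$; otherwise choose any $a$. If there is also a large block $F_2$ with $\Pi_{F_2}\perp V_{F_1}$, choose $b\in F_2$; otherwise put $b=a$. In the former case no plane is orthogonal to both $V_{F_1}$ and $V_{F_2}$, since $\R^5$ does not contain three pairwise orthogonal planes. In either case, Lemma \ref{lem:transfer} gives the required bound on every large block. On the other blocks it applies with $M=120K_0$.

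Let $Y\sim_3X$, and choose $a',b'\in Y$ with $\chi(a',b')=\chi(a,b)$. By (W2), the cells of size at most $T_0$ over $a'$ or over $b'$ cover $Y$. The multisets of inner products between all these cells are determined by $\chi(a,b)$. For two cells over the same node, this was shown above. For a cell over $a'$ and a cell over $b'$, two applications of (W2) count the walks $a',y,y',b'$ with any three prescribed pair colors. Applying Lemma \ref{lem:gram} to all these cells together gives $|GG_3(X)|\le K(T_0,5)$.
\end{proof}

\section{Can the remaining choices be avoided?}

The bound of Theorem \ref{thm:upper} allows a separate choice of position for each piece. We now construct graphs with exponentially many pieces that can be turned independently without changing the labels.

\subsection{Graphs from linear equations}

Let $k\ge2$, let $q$ be an odd prime, and let $\omega=\exp(2\pi\sqrt{-1}/q)$. Let $L$ be an $N\times m$ matrix with entries in $\{0,\pm1\}$ and exactly $r\ge2$ nonzero entries in each row. For $c\in\F_q^N$ we define an unlabeled graph $X_c$ in $\mathbb C^m=\R^{2m}$. It consists of $N+m$ \emph{gadgets}.
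\begin{itemize}
\item For $i\le N$, let $S_i$ be the support of row $i$. Gadget $i$ allows the assignments $x\in\F_q^{S_i}$ with $\sum_jL_{ij}x_j=c_i$.
\item For $i=N+j$, let $S_i=\{j\}$. Gadget $i$ allows all assignments $x\in\F_q^{S_i}$.
\end{itemize}
Each allowed assignment gives a node
\[
p_i(x)=\frac{i}{\sqrt{|S_i|}}\sum_{j\in S_i}\omega^{x_j}\mathbf e_j ,
\]
where $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\mathbb C^m$. There are $n=Nq^{r-1}+mq$ nodes. The nodes of gadget $i$ have norm $i$. Their sum is zero, because each variable $x_j$ is uniformly distributed over the allowed assignments.

\begin{lemma}\label{lem:many}
The graphs $X_c$ fall into at least $2^{-m}q^{N-\rank L}$ isomorphism classes, where the rank is taken over $\F_q$.
\end{lemma}

\begin{proof}
An isometry $X_c\to X_{c'}$ fixes the origin, so it sends each gadget to the gadget with the same index. The last $m$ gadgets are regular $q$-gons in the coordinate planes. The isometry therefore acts by $x_j\mapsto\varepsilon_jx_j+b_j$, with $\varepsilon_j=\pm1$ and $b_j\in\F_q$.

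Suppose isometries $X_c\to X_{c'}$ and $X_c\to X_{c''}$ have the same signs. Then some shift $x\mapsto x+b$ takes $X_{c'}$ to $X_{c''}$, so $c''=c'+Lb$. Each isomorphism class thus accounts for at most $2^mq^{\rank L}$ of the $q^N$ vectors $c$.
\end{proof}

For a set $P$ of gadgets, put $S(P)=\bigcup_{i\in P}S_i$. Call $c$ \emph{$k$-consistent} if there are nonempty sets $\mathcal U(P)\subset\F_q^{S(P)}$, for all $P$ with $|P|\le k$, such that:
\begin{itemize}
\item[(C1)] each $u\in\mathcal U(P)$ satisfies $\sum_jL_{ij}u_j=c_i$ for all $i\in P$ with $i\le N$;
\item[(C2)] for $P\subset P'$, restriction maps $\mathcal U(P')$ onto $\mathcal U(P)$.
\end{itemize}

\begin{lemma}\label{lem:same}
If $c$ is $k$-consistent, then $X_c\sim_kX_0$.
\end{lemma}

\begin{proof}
Let $v$ be a $k$-tuple of $X_0$, and let $P(v)$ be its set of gadgets. For $u\in\mathcal U(P(v))$, let $v+u$ be obtained by replacing each entry $p_i(x)$ by $p_i(x+u|_{S_i})$. By (C1), this is a tuple of $X_c$. We show by induction that $v$ and $v+u$ have the same color in every round.

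The shift by $u$ rotates the coordinate planes, so the initial colors agree. For the induction step, fix a position in $v$, and let $P$ be the set of gadgets of the other $k-1$ entries. By (C2), for each gadget $i$ we can extend $u|_{S(P)}$ to some $u^i\in\mathcal U(P\cup\{i\})$. The map $p_i(x)\mapsto p_i(x+u^i|_{S_i})$ is a bijection $X_0\to X_c$. Substituting corresponding nodes at the fixed position gives two tuples that differ by the shift $u^i$. By induction, the multisets in \eqref{eq:wl} for this position agree. This holds for every position, which completes the induction.

Finally, fix one $u_P\in\mathcal U(P)$ for each $P$. Then $v\mapsto v+u_{P(v)}$ is a bijection $X_0^k\to X_c^k$ that preserves colors in every round.
\end{proof}

\subsection{Unboundedly many graphs in dimension $k(k+1)$}

\begin{proof}[Proof of Theorem \ref{thm:small}\textup{(b)}]
Let $L$ be the vertex--edge incidence matrix of an orientation of the complete graph on $k+1$ vertices. Then $N=k+1$, $r=k$ and $2m=k(k+1)$. The rows sum to zero, so $N-\rank L\ge1$.

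For any $c$, let $\mathcal U(P)$ consist of all assignments satisfying (C1). To check (C2), add a new gadget to a set $P$ with $|P|\le k-1$. A polygon gadget imposes no equation. The gadget of a vertex has $k$ variables, and each gadget in $P$ contains at most one of them. So one variable is free, and it can be used to satisfy the new equation. Starting from the empty assignment also shows that every $\mathcal U(P)$ is nonempty.

By Lemmas \ref{lem:many} and \ref{lem:same}, $|GG_k(X_0)|\ge2^{-m}q$, while $n=O_k(q^{k-1})$. Let $q\to\infty$.
\end{proof}

\subsection{The exponent must be exponential}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We take $c_0=2^{-31}$ and make no attempt to optimize it. Put
\[
m=\lfloor d/2\rfloor,\qquad r=\Big\lfloor\frac m{2^{26}k}\Big\rfloor,\qquad N=m2^r .
\]
Since $k\le c_0d$, we have $r\ge8$ and $r\ge d/(2^{29}k)$.

\emph{Step 1: the matrix.} Choose $S_1,\dots,S_N$ independently and uniformly among the $r$-subsets of $\{1,\dots,m\}$. We claim that, with positive probability, every $h\le4k$ of them cover at least $3rh/4$ elements.

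Fix $h\ge1$ of the sets, and put $\theta=rh/m\le2^{-24}$. Reveal their $rh$ elements one at a time. Conditionally on the past, each has probability at most $\theta$ of repeating an earlier element. So the probability of more than $rh/4$ repetitions is at most $2^{rh}\theta^{rh/4}$. There are at most $(eN/h)^h=(er2^r/\theta)^h$ choices of the $h$ sets. Since $r/4-1\ge r/8$, the probability of a failure for this $h$ is at most
\[
\big(er4^r\theta^{r/4-1}\big)^h\le\big(er2^{-r}\big)^h\le4^{-h}.
\]
These bounds sum to less than one, which proves the claim.

Fix such sets, and let $L$ be their $0$--$1$ incidence matrix. If $h$ sets of size $r$ cover at least $3rh/4$ elements, then at least $rh/2$ elements are covered exactly once. Writing $|\cdot|_0$ for the number of nonzero entries, we obtain, for every $q$ and every row vector $\lambda\in\F_q^N$,
\begin{equation}
|\lambda|_0\le4k\ \Longrightarrow\ |\lambda L|_0\ge r|\lambda|_0/2 .
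\label{eq:expansion}
\end{equation}

\emph{Step 2: every $c$ is $k$-consistent.} For a set $J$ of at most $kr$ variables, let
\[
\Lambda(J)=\{\lambda\in\F_q^N\mid |\lambda|_0\le2k,\ \lambda L\text{ is supported in }J\}.
\]
If $\lambda$ is a sum of two elements of $\Lambda(J)$, then $|\lambda|_0\le4k$ and $|\lambda L|_0\le kr$. By \eqref{eq:expansion}, $|\lambda|_0\le2k$. So $\Lambda(J)$ is a vector space. By \eqref{eq:expansion} again, $\lambda\mapsto\lambda L$ is injective on it.

Call $u\in\F_q^J$ \emph{admissible} if $(\lambda L)\cdot u=\lambda\cdot c$ for all $\lambda\in\Lambda(J)$. The empty assignment is admissible, and so is every restriction of an admissible assignment.

Conversely, let $u$ be admissible on $J\subset J'$, where $|J'|\le kr$. Consider two linear functionals on subspaces of $\F_q^{J'}$:
\[
v\mapsto v\cdot u\quad\text{on }\F_q^J,
\qquad
\lambda L\mapsto\lambda\cdot c\quad\text{on }\Lambda(J')L.
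\]
Their domains intersect in $\Lambda(J)L$, where they agree. So they have a common extension to $\F_q^{J'}$. Its coefficient vector is an admissible extension of $u$.

Let $\mathcal U(P)$ be the set of admissible assignments on $S(P)$. We have just proved (C2) and nonemptiness. If $i\in P$ and $i\le N$, then the $i$-th unit vector lies in $\Lambda(S(P))$, which gives (C1).

\emph{Step 3: counting.} Lemmas \ref{lem:many} and \ref{lem:same} give $|GG_k(X_0)|\ge2^{-m}q^{N-m}$, with $n=Nq^{r-1}+mq$. Letting $q\to\infty$, and using $m\ge d/3$ and $r\ge8$, we get
\[
\gamma(k,d)\ge\frac{m(2^r-1)}{r-1}\ge d\,2^{r/4}\ge d\,2^{c_0d/k}.
\]
For $k\ge3$, Theorem \ref{thm:upper} gives $\gamma(k,d)\le10d^3\,2^{3d/k}$. Taking logarithms proves the last assertion.
\end{proof}

\subsection{Future work}

The first dimension in which 3-WL has unboundedly many outputs lies between $6$ and $12$, and we have not determined it. Theorem \ref{thm:small}(a) does not decide whether 3-WL is complete in dimensions four and five. Our upper bounds require $k\ge3$, because they use products of pair colors, and they assume that edges carry no information other than distance. Extending them to 2-WL and to arbitrary edge labels are natural next steps.

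\section*{References}
{\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

[1] Xu W. Is 3-(F)WL enough to distinguish all 3D graphs? arXiv:2402.08429, 2024.

[2] Pozdnyakov S N, Ceriotti M. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136, 2022.

[3] Li Z, Wang X, Huang Y, Zhang M. Is distance matrix enough for geometric deep learning? NeurIPS, 2023. arXiv:2302.05743.

[4] Hordan S, Amir T, Gortler S J, Dym N. Complete neural networks for complete Euclidean graphs. AAAI, 2024. arXiv:2301.13821.

[5] Delle Rose V, Kozachinskiy A, Rojas C, Petrache M, Barcel\'o P. Three iterations of $(d-1)$-WL test distinguish non-isometric clouds of $d$-dimensional points. NeurIPS, 2023. Extended version: arXiv:2303.12853.

[6] Lemke P, Skiena S S, Smith W D. Reconstructing sets from interpoint distances. Discrete and Computational Geometry: The Goodman--Pollack Festschrift. Springer, 2003: 597--631.

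[7] Evdokimov S, Ponomarenko I. On the geometric graph isomorphism problem. Journal of Pure and Applied Algebra, 1997, 117--118: 253--276.

[8] Brass P, Knauer C. Testing the congruence of $d$-dimensional point sets. International Journal of Computational Geometry and Applications, 2002, 12: 115--124.

[9] Lov\'asz L. Flats in matroids and geometric graphs. Combinatorial Surveys. Academic Press, 1977: 45--86.

[10] Cai J Y, F\"urer M, Immerman N. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992, 12(4): 389--410.

[11] Atserias A, Bulatov A, Dawar A. Affine systems of equations and counting infinitary logic. Theoretical Computer Science, 2009, 410(18): 1666--1683.

[12] Ben-Sasson E, Wigderson A. Short proofs are narrow: resolution made simple. Journal of the ACM, 2001, 48(2): 149--169.

[13] Grohe M. The logic of graph neural networks. LICS, 2021.

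}

\end{document}
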